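# Sample Complexity of Deep Networks with Finitely Smooth Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of fixed depth whose weight matrices have bounded spectral norm and lie within Frobenius distance $R$ of an arbitrary initialization. With one hidden layer and inputs of norm $B$, the sample complexity is $\tilde O(R^2B^2/\epsilon^2)$, with logarithmic dependence on the width. Daniely and Granot (2024) asked whether this extends to deeper networks. We show that if the activation vanishes at zero and has $k\ge2$ bounded derivatives, then $\tilde O(R^2B^{2+2/k}/\epsilon^2)$ examples suffice at every fixed depth, with only polylogarithmic dependence on the width. We also show that the exponent $2+2/k$ is optimal from depth three on whenever the $k$-th derivative has a jump. For the ELU activation, the sample complexity is therefore $R^2B^{3+o(1)}/\epsilon^2$, up to logarithms.

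## 1 Introduction

Norm-based generalization theory studies networks

$$f_W(x)=W_t\,\rho\big(W_{t-1}\cdots\rho(W_1x)\big),\qquad \|x\|\le B,$$

where $\rho$ acts coordinatewise, the output is a scalar, and each hidden layer has at most $h$ neurons. Given reference matrices with spectral norms $\|W_i^0\|\le r$, such as the initialization, the standard class is

$$\mathcal F=\{f_W:\ \|W_i\|\le r,\ \ \|W_i-W_i^0\|_F\le R\ \text{ for all } i\}.\tag{1}$$

We regard $t$ and $r$ as constants. For a Lipschitz activation with $\rho(0)=0$, the bound of Bartlett et al. (2017) gives sample complexity $\tilde O(hR^2B^2/\epsilon^2)$; see also Neyshabur et al. (2018).

Several lines of work seek to remove the factor $h$. Golowich et al. (2018) and Hsu et al. (2021) do so in terms of the norms $\|W_i\|_F$, but these are of order $\sqrt h$ at a standard initialization. (The preprint arXiv:2612.08890 also concerns joint Frobenius and operator norm constraints. We have not compared its statement with ours.) Daniely and Granot (2019) treat (1) with $h=B^2=d$. For certain analytic activations they improve $d^2R^2$ to $dR^2$, which is still linear in the width.

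More is known for one hidden layer (Vardi et al., 2022; Magen and Shamir, 2023; Lei and Xie, 2026). In that case Daniely and Granot (2024) prove the bound $\tilde O(R^2B^2/\epsilon^2)$, for $R\ge1$ and every Lipschitz activation. They ask whether their result extends to deeper networks. They also conjecture that bounds like those of their 2019 paper hold for all Lipschitz activations.

In this paper, we settle both questions for activations with $k\ge2$ bounded derivatives. Polylogarithmic dependence on the width does extend to every fixed depth. The quadratic dependence on $B$ does not, and the correct exponent is $2+2/k$. In particular, the conjecture fails for ELU.

A natural approach is to replace the network by a sparse random estimate and count the possible estimates. This raises three difficulties: (1) a sparse unbiased estimate of a matrix adds noise to every neuron, so the total variance grows with $h$; (2) an activation turns noise into bias, which adds up over neurons; (3) it is unclear whether that bias reflects a real statistical cost.

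For the first, we split off the linear part of the activation. The remainder has small slope near zero, and few neurons can be far from zero. Estimating it one neuron at a time gives total variance proportional to $B^2$ instead of $h$. For the second, we cancel the bias through order $k-1$. Noise of size $v$ per neuron then leaves a bias of norm $O(Bv^k)$ at any width. For the third, we construct a network that stores a locally decodable code in perturbations of size $B^{-1/k+o(1)}$ and reads it through the jump in $\rho^{(k)}$.

The proofs use several earlier tools. Taylor expansion around a median, with products of independent estimates, comes from Daniely and Granot (2019). Randomized telescoping is a standard device (Rhee and Glynn, 2015), and Daniely and Granot (2024) applied it to individual neurons. Covering linear functions by perceptron updates follows Zhang (2002). The lower bound uses polynomial decoding along lines (Beaver and Feigenbaum, 1990), in the form of the lifted parity code (Guo et al., 2013). Raz (2005) and Aaronson (2018) used such decoding for data stored in a unit vector. The new ingredients are the width-free control of total variance through many layers and the decoder that matches the remaining bias.

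Section 2 defines the estimator. Section 3 states the bounds, and Section 4 applies them to common activations. Appendix A contains the proofs.

## 2 Sparse Descriptions of a Network

Fix a set $S$ of $m$ inputs, a network in (1), and an integer $k\ge2$. We will describe $f_W$ on $S$ to a decoder that knows $S$, $\rho$ and $W^0$.

Let $\varphi(z)=\rho(z)-\rho'(0)z$, and define

$$\Lambda_1=W_1,\qquad \Lambda_{i+1}=W_{i+1}\,[\,\rho'(0)\Lambda_i,\ I\,],$$

$$u_0(x)=x,\qquad u_i(x)=\big(u_{i-1}(x),\ \varphi(\Lambda_iu_{i-1}(x))\big).$$

By induction, $\Lambda_iu_{i-1}$ is the pre-activation of layer $i$. Thus $f_W=\Lambda_tu_{t-1}$. Define $\Lambda_i^0$ from $W^0$ in the same way.

We approximate these matrices row by row. Take a row $\lambda$, its reference row $\lambda^0$, a finite list $\mathcal V$ of vectors, and an accuracy $\tau>0$. Start from $w=0$. While some $y\in\mathcal V$ satisfies

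$$|\langle\lambda-\lambda^0-w,y\rangle|>\tau\|y\|/2,$$

take the first such $y$ and add $\pm\tau y/(2\|y\|)$ to $w$, using the sign of this inner product. Each update is recorded by a *token*, consisting of a sign and a position in $\mathcal V$. The tokens form the *code* of the row. On termination, put

$$A(y)=\langle\lambda^0,y\rangle+\operatorname{sign}\langle w,y\rangle\,\big(|\langle w,y\rangle|-\tau\|y\|/2\big)_+ .\tag{2}$$

An empty code gives $A(y)=\langle\lambda^0,y\rangle$ at every accuracy.

**Lemma 1.** *The code has at most $4\|\lambda-\lambda^0\|^2/\tau^2$ tokens. For every $y\in\mathcal V$, the value $A(y)$ lies between $\langle\lambda^0,y\rangle$ and $\langle\lambda,y\rangle$, and $|A(y)-\langle\lambda,y\rangle|\le\tau\|y\|$.*

To pass through an activation, we use

$$T(\mu;z_1,\dots,z_{k-1})=\sum_{a=0}^{k-1}\frac{\varphi^{(a)}(\mu)}{a!}\prod_{p=1}^a(z_p-\mu).\tag{3}$$

If the $z_p$ are independent with mean $z$, its expectation is the Taylor polynomial of $\varphi$ at $\mu$, evaluated at $z$.

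Given a noise level $v\in(0,1]$, set

$$L=\lceil\log_2(4hmB/v)\rceil,\qquad n=2L+1,\qquad \tau_l=\frac{2^{-l}v}{BL}.$$

Each layer $i$ has $n$ fixed maps $y_{i,1},\dots,y_{i,n}$ on $S$, called *pilots*. They supply the expansion points $\mu$. The analysis chooses them, one layer after another, as truncated outputs of $\mathrm{Draw}(i-1)$.

**Algorithm 1: $\mathrm{Draw}(i)$, a random estimate of $u_i$ on $S$.**

1. If $i=0$, return $x\mapsto x$.
2. Obtain $Y_1,\dots,Y_{k-1}$ from independent calls to $\mathrm{Draw}(i-1)$.
3. Let $\mathcal V$ list all vectors $y_{i,s}(x)$ and $Y_p(x)$ with $x\in S$.
4. For each row $j$ of $\Lambda_i$ and each $0\le l\le kL$, let $A_{jl}$ be its approximation (2) at accuracy $\tau_l$. Set
$$G_j^l(x)=T\big(\operatorname{med}_s A_{jl}(y_{i,s}(x));\ A_{jl}(Y_1(x)),\dots,A_{jl}(Y_{k-1}(x))\big).$$
5. Draw independent $\zeta_{jl}\sim\mathrm{Bernoulli}(4^{-l})$, and set
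$$\hat G_j=G_j^0+\sum_{l=1}^{kL}4^l\zeta_{jl}\,(G_j^l-G_j^{l-1}).$$
6. Return $x\mapsto(Y_1(x),\hat G(x))$.

The *record* of a draw contains the records of its recursive calls and the codes of all $A_{j0}$. It also has two slots for each pair $(j,l)$ with $l\ge1$. These hold the codes of $A_{jl}$ and $A_{j,l-1}$ if $\zeta_{jl}=1$, and are empty otherwise. The *length* of a record is its total number of tokens.

Two empty codes decode to a zero difference in step 5. Hence the record and the pilots determine the output, and the variables $\zeta_{jl}$ need not be stored.

## 3 Sample Complexity Analysis

### 3.1 Notation and assumptions

Throughout, $B,R\ge1$ and $k\ge2$. We write $\odot$ for the coordinatewise product. Let $\mathcal N(\mathcal F,S,\gamma)$ be the least size of a $\gamma$-cover of $\mathcal F$ in the maximum norm on $S$.

A loss is *admissible* if it takes values in $[0,1]$ and is 1-Lipschitz in the prediction. The sample complexity $m_{\mathcal F}(\epsilon)$ is the least $m$ with the following property. For every admissible loss, some learner using $m$ independent examples has expected excess risk at most $\epsilon$ relative to $\mathcal F$, under every distribution with $\|x\|\le B$. The learner may output any function.

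Our upper bound uses one assumption.

**A1.** The functions $\rho,\rho',\dots,\rho^{(k-1)}$ are $M$-Lipschitz, and $|\rho(0)|\sqrt h\le MB$.

The second condition holds at every width when $\rho(0)=0$. It also allows $\rho(0)\ne0$ when $h=B^2$. Assumption A1 implies

$$|\varphi'(z)|\le M\min\{2,|z|\}.\tag{4}$$

The lower bound assumes in addition that the $k$-th derivative has a jump.

**A2.** For some $b\in\mathbb R$ and $\kappa\ne0$, the function $z\mapsto\rho(b+z)-\kappa z_+^k$ has a Lipschitz $k$-th derivative near zero.

The letter $C$ denotes constants that may change between lines. They depend only on $t,k,M,r$ in the upper bound, and only on $t,k,\rho$ in the lower bound.

### 3.2 Worst-case guarantee

**Theorem 1.** *Assume A1. For every input dimension, every choice of reference matrices, every set $S$ of $m$ inputs of norm at most $B$, and every $0<\gamma\le1$,*

$$\log\mathcal N(\mathcal F,S,\gamma)\le CR^2B^2\left(\frac1{\gamma^2}+\Big(\frac B\gamma\Big)^{2/k}\right)\log^5\frac{4hmB}{\gamma}.$$

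*Consequently, for $0<\epsilon\le1$,*

$$m_{\mathcal F}(\epsilon)\le C\,\frac{R^2B^{2+2/k}}{\epsilon^2}\,\log^7\frac{4hRB}{\epsilon}.$$

Up to logarithms, this replaces the factor $h$ in the bound of Bartlett et al. (2017) by $B^{2/k}$. The proof establishes uniform convergence, so empirical risk minimization attains the bound.

### 3.3 A matching lower bound

For large $B$, write $E(B)=\exp(C\sqrt{\log B\log\log B})=B^{o(1)}$.

**Theorem 2.** *Let $t\ge3$, and let $\rho$ satisfy A2 and the Lipschitz conditions of A1. There are constants $r_0,B_0$ such that the following holds whenever $r\ge r_0$, $B\ge B_0$, $1\le R\le B$ and $h\ge B^2$. For some input dimension and reference matrices, there is a set of at least*

$$R^2B^{2+2/k}/E(B)$$

*inputs of norm at most $B$ on which $\mathcal F$ realizes every sign pattern with margin at least $1$. Consequently, for $0<\epsilon\le1/12$,*

$$m_{\mathcal F}(\epsilon)\ge\frac{R^2B^{2+2/k}}{288\,E(B)\,\epsilon^2}.$$

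Only the first weight matrix varies in the construction. The requirement $t\ge3$ is necessary, by the one-hidden-layer bound of Daniely and Granot (2024).

## 4 Examples

Table 1 lists some consequences. All of its activations vanish at zero, so the upper bounds hold at every width.

**Table 1.** Bounds on $\epsilon^2m_{\mathcal F}(\epsilon)$ for $t\ge3$, omitting logarithms. The lower bounds hold in the range of Theorem 2.

| Activation | $k$ | Upper bound | Lower bound |
|---|---|---|---|
| ELU: $z$ for $z\ge0$, and $e^z-1$ otherwise | 2 | $R^2B^3$ | $R^2B^{3-o(1)}$ |
| Softsign: $z/(1+\lvert z\rvert)$ | 2 | $R^2B^3$ | $R^2B^{3-o(1)}$ |
| ISRLU: $z$ for $z\ge0$, and $z/\sqrt{1+z^2}$ otherwise | 3 | $R^2B^{8/3}$ | $R^2B^{8/3-o(1)}$ |
| tanh, GELU, SiLU | any | $R^2B^{2+\delta}$ for every $\delta>0$ | A2 does not apply |

We can also state the result in the normalization of Daniely and Granot (2019).

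**Corollary 1.** *Assume A1 and A2, with $h=B^2=d$, $t\ge3$ and $r\ge r_0$. Restrict the inputs to $[-1,1]^d$, and let $1\le R^2\le d^{1-1/k}$ and $\epsilon\le1/12$. The worst-case sample complexity over reference matrices is*

$$d^{1+1/k+o(1)}R^2/\epsilon^2,$$

*up to powers of $\log(1/\epsilon)$.*

For ELU, the exponent of $d$ is $3/2$. The earlier upper bound had exponent $2$, and the conjectured exponent was $1$.

## 5 Conclusion

For an activation vanishing at zero, a bounded Lipschitz derivative suffices to make the sample complexity of deep networks nearly independent of their width, around any spectrally bounded initialization. Further derivatives reduce the dependence on the input norm. The first derivative that jumps determines its exponent.

Our upper and lower bounds differ by logarithms and the factor $E(B)$. We have not optimized the dependence on depth. The lower bound uses a specially constructed reference, so smaller bounds may hold at a random initialization. Assumption A1 also excludes ReLU and activations whose derivative is only Hölder continuous.

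## A Technical Proofs

### A.1 Preparatory results

The recursion in Section 2 gives

$$\Lambda_{i+1}-\Lambda_{i+1}^0=(W_{i+1}-W_{i+1}^0)[\rho'(0)\Lambda_i,\ I]+W_{i+1}^0[\rho'(0)(\Lambda_i-\Lambda_i^0),\ 0].$$

Also, A1 gives $\|\varphi(z)\|\le MB+2M\|z\|$ for vectors of dimension at most $h$. Induction therefore yields

$$\|\Lambda_i\|,\ \|\Lambda_i^0\|\le C,\qquad \|\Lambda_i-\Lambda_i^0\|_F\le CR,\qquad \|u_i(x)\|\le CB.\tag{5}$$

For a random vector $X$, define

$$\operatorname{dev}(X)=\max\big\{\|\operatorname{Cov}X\|^{1/2},\ (\operatorname{tr}\operatorname{Cov}X)^{1/2}/B\big\}.$$

This is a seminorm. It satisfies $\operatorname{dev}(UX)\le\|U\|\operatorname{dev}(X)$ for a fixed matrix $U$. Since $B\ge1$, it also satisfies $\operatorname{dev}(X)^2\le\mathbb E\|X\|^2$.

**Lemma 2.** *Let $D_1,\dots,D_a$ be i.i.d. random vectors whose coordinates have second moments at most $c^2$. Then*

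$$\operatorname{dev}(D_1\odot\cdots\odot D_a)\le ac^{a-1}\operatorname{dev}(D_1).$$

*Proof.* Let $\bar D=\mathbb ED_1$. The centered product equals

$$\sum_{p=1}^a(D_p-\bar D)\odot Z_p,\qquad Z_p=D_1\odot\cdots\odot D_{p-1}\odot\bar D^{\odot(a-p)}.$$

The vector $Z_p$ is independent of $D_p$, and its coordinates have second moments at most $c^{2(a-1)}$. For a unit vector $e$,

$$\mathbb E\langle e,(D_p-\bar D)\odot Z_p\rangle^2\le\|\operatorname{Cov}D_1\|\,\mathbb E\|e\odot Z_p\|^2\le c^{2(a-1)}\|\operatorname{Cov}D_1\|.$$

Similarly, $\mathbb E\|(D_p-\bar D)\odot Z_p\|^2\le c^{2(a-1)}\operatorname{tr}\operatorname{Cov}D_1$. Apply the triangle inequality. ∎

*Proof of Lemma 1.* Each update decreases $\|\lambda-\lambda^0-w\|^2$ by at least $\tau^2/2-\tau^2/4=\tau^2/4$. This bounds the number of tokens.

On termination, $\langle w,y\rangle$ is within $\tau\|y\|/2$ of $\langle\lambda-\lambda^0,y\rangle$. Shrinking it towards zero as in (2) places it between zero and $\langle\lambda-\lambda^0,y\rangle$. The shrinkage adds at most $\tau\|y\|/2$ to the error. ∎

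### A.2 Analysis of a single layer

Put $\Gamma=R^2B^2L^3/v^2$. We say that $(\mathrm P_i)$ holds if $Y=\mathrm{Draw}(i)$ satisfies, for every $x\in S$,

$$\|\mathbb EY(x)-u_i(x)\|\le C_iBv^k,\qquad \operatorname{dev}(Y(x))\le C_iv,\qquad \mathbb E[\text{length}]\le C_i\Gamma.$$

Here $C_i$ depends only on $t,k,M,r$. Property $(\mathrm P_0)$ is immediate.

Assume $(\mathrm P_{i-1})$, and let $Y=\mathrm{Draw}(i-1)$. Write $\lambda_j$ and $\lambda_j^0$ for the rows of $\Lambda_i$ and $\Lambda_i^0$, and set

$$\bar z_j(x)=\mathbb E\langle\lambda_j,Y(x)\rangle,\qquad \sigma_j(x)^2=\operatorname{Var}\langle\lambda_j,Y(x)\rangle.$$

By (5) and $(\mathrm P_{i-1})$, there is a constant $\beta_i$, independent of $W$, such that

$$\max_j\sigma_j(x)\le Cv,\qquad \sum_j\sigma_j(x)^2\le CB^2v^2,\qquad \mathbb E\|Y(x)\|^2\le\beta_i^2B^2/16.\tag{6}$$

To *truncate* a draw, replace $Y(x)$ by zero at each $x$ where $\|Y(x)\|>\beta_iB$.

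**Lemma 3.** *There are $n$ outputs of $\mathrm{Draw}(i-1)$, with total record length at most $CL\Gamma$, whose truncations $y_{i,1},\dots,y_{i,n}$ satisfy*

$$|\mu_j(x)-\bar z_j(x)|\le4\sigma_j(x)\quad\text{for all }j\text{ and }x\in S,$$

*where $\mu_j(x)=\operatorname{med}_s\langle\lambda_j,y_{i,s}(x)\rangle$.*

*Proof.* Take $n$ independent draws, and fix $j,x$. Call a draw bad if it is truncated at $x$, or if its inner product with $\lambda_j$ differs from $\bar z_j(x)$ by more than $4\sigma_j(x)$. By Markov's and Chebyshev's inequalities, a draw is bad with probability at most $1/8$.

The median can fail only if at least half the draws are bad. This has probability at most $2^n8^{-n/2}\le1/(4hm)$. So all medians succeed with probability at least $3/4$. The total length is at most $2nC_{i-1}\Gamma$ with probability at least $1/2$. The two events intersect. ∎

Fix these pilots. All further expectations are over fresh draws. For $i<t$, define the estimate that uses the exact rows:

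$$G_j(x)=T\big(\mu_j(x);\ \langle\lambda_j,Y_1(x)\rangle,\dots,\langle\lambda_j,Y_{k-1}(x)\rangle\big).$$

We now fix $x\in S$ and suppress it.

**Lemma 4.** *We have $\|\mathbb EG-\varphi(\bar z)\|\le CBv^k$ and $\operatorname{dev}(G)\le Cv$.*

*Proof.* Independence, Taylor's theorem and Lemma 3 give

$$|\mathbb EG_j-\varphi(\bar z_j)|\le M|\bar z_j-\mu_j|^k/k!\le C\sigma_j^k.$$

By (6),

$$\sum_j\sigma_j^{2k}\le\big(\max_j\sigma_j\big)^{2k-2}\sum_j\sigma_j^2\le CB^2v^{2k}.$$

This proves the first claim.

The vectors $D_p=\Lambda_iY_p-\mu$ are i.i.d. and have $\operatorname{dev}(D_p)\le Cv$. Their coordinates have second moments at most $17\sigma_j^2\le C$. In (3), the term with $a=0$ is deterministic. Each other term is a product of the $D_p$, multiplied by a fixed diagonal matrix of norm at most $2M$. Lemma 2 proves the second claim. ∎

The next lemma shows that approximating the rows adds little total variance, however many rows there are.

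**Lemma 5.** *There are numbers $w_j\in[0,1]$ with $\sum_jw_j\le CLB^2$ such that, for every $j$ and $l$,*

$$\mathbb E(G_j^l-G_j)^2\le C\,4^{-l}(v/L)^2\,w_j.$$

*Proof.* Define

$$\bar y_j=\max_s\max\{|\langle\lambda_j,y_{i,s}\rangle|,\ |\langle\lambda_j^0,y_{i,s}\rangle|\},$$

$$w_j=\min\{1,\ \bar y_j^2+\mathbb E\langle\lambda_j,Y\rangle^2+\mathbb E\langle\lambda_j^0,Y\rangle^2\}.$$

The pilots have norm at most $\beta_iB$. Hence (5) and (6) give

$$\sum_jw_j\le\big(\|\Lambda_i\|^2+\|\Lambda_i^0\|^2\big)\Big(\sum_s\|y_{i,s}\|^2+\mathbb E\|Y\|^2\Big)\le CLB^2.$$

Fix $j,l$, and put $e=B\tau_l=2^{-l}v/L\le1$. Write

$$\mu'=\operatorname{med}_sA_{jl}(y_{i,s}),\qquad D_p=\langle\lambda_j,Y_p\rangle-\mu_j,\qquad D_p'=A_{jl}(Y_p)-\mu',$$

and let $Q_p=\beta_i+\|Y_p\|/B$. The median is 1-Lipschitz in the maximum norm, so Lemma 1 gives

$$|\mu'-\mu_j|\le\beta_ie,\qquad |\mu'|,|\mu_j|\le\bar y_j,\qquad |D_p'-D_p|\le eQ_p.$$

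By the same lemma, both $|D_p|$ and $|D_p'|$ are at most

$$Z_p=\min\big\{|D_p|+Q_p,\ \ \bar y_j+|\langle\lambda_j,Y_p\rangle|+|\langle\lambda_j^0,Y_p\rangle|\big\}.$$

Although $A_{jl}$ depends on all the draws, the pair $(Q_p,Z_p)$ depends only on $Y_p$. These pairs are therefore independent. We have $\mathbb EQ_p^2\le C$ by (6). Bounding $Z_p$ by each entry of the minimum in turn gives $\mathbb EZ_p^2\le Cw_j$.

Now compare the terms of (3). For $a=0$, inequality (4) gives

$$|\varphi(\mu')-\varphi(\mu_j)|\le Ce\sqrt{w_j}.$$

For $1\le a\le k-1$, the function $\varphi^{(a)}$ is $M$-Lipschitz. Changing one factor at a time bounds the difference of the $a$-th terms by

$$Ce\prod_{p\le a}Z_p+e\,|\varphi^{(a)}(\mu_j)|\sum_{p\le a}Q_p\prod_{p'\le a,\ p'\ne p}Z_{p'}.$$

By independence and $w_j\le1$, the first summand has second moment at most $Ce^2w_j$. The same holds for the second summand. If $a=1$, this follows from $|\varphi'(\mu_j)|\le C\sqrt{w_j}$. If $a\ge2$, then $|\varphi^{(a)}|\le M$ and every product contains at least one factor $Z_{p'}$. Summing over $a$ finishes the proof. ∎

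These lemmas combine to give the induction step.

**Theorem 3.** *For $1\le i<t$, property $(\mathrm P_{i-1})$ implies $(\mathrm P_i)$ when the pilots are chosen by Lemma 3.*

*Proof.* Decompose

$$\hat G=G+(G^{kL}-G)+(\hat G-G^{kL}).$$

Lemma 4 handles the first term. For the second, Lemma 5 and $2^{-L}\le v/B$ give

$$\mathbb E\|G^{kL}-G\|^2\le C4^{-kL}B^2\le Cv^{2k}.$$

Conditionally on $Y_1,\dots,Y_{k-1}$, the third term has independent coordinates of mean zero. Its unconditional covariance is thus diagonal, with $j$-th entry at most

$$\sum_{l=1}^{kL}4^l\,\mathbb E(G_j^l-G_j^{l-1})^2\le Cv^2w_j/L.$$

This covariance has norm at most $Cv^2$ and trace at most $CB^2v^2$. Altogether,

$$\operatorname{dev}(\hat G)\le Cv,\qquad \|\mathbb E\hat G-\varphi(\bar z)\|\le CBv^k.$$

Moreover, $\|\varphi(\bar z)-\varphi(\Lambda_iu_{i-1})\|\le C\|\mathbb EY-u_{i-1}\|\le CBv^k$. The first two parts of $(\mathrm P_i)$ follow for $(Y_1,\hat G)$.

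By Lemma 1 and (5), the expected length is at most

$$(k-1)C_{i-1}\Gamma+\sum_j\|\lambda_j-\lambda_j^0\|^2\left(\frac4{\tau_0^2}+\sum_{l=1}^{kL}4^{-l}\frac8{\tau_l^2}\right)\le C\Gamma.\qquad∎$$

### A.3 Complexity analysis

*Proof of Theorem 1.* Induction gives $(\mathrm P_{t-1})$. Apply Lemma 3 once more, to the single row of $\Lambda_t$. Let $A$ approximate that row at accuracy $\tau_0$ on the vectors $y_{t,s}(x)$, and put

$$\tilde f(x)=\operatorname{med}_sA(y_{t,s}(x)).$$

Lemma 1, Lemma 3 and $(\mathrm P_{t-1})$ give

$$\max_{x\in S}|\tilde f(x)-f_W(x)|\le C(v+Bv^k).\tag{7}$$

The decoder can reconstruct the pilots from their records, in increasing order of layer. With the code of $A$, it then obtains $\tilde f$. In total it needs at most $CL\Gamma$ tokens.

Attach to each token its address: the layer and index of the pilot, the node of the recursion tree, the neuron, and the slot. The final code has one further address. There are at most $ChL^2$ addresses and at most $2(n+k)m$ token values. Thus addressed tokens come from an alphabet of size $Q\le e^{CL}$.

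As $W$ varies, there are at most $(Q+1)^{CL\Gamma}$ possible functions $\tilde f$. The logarithm of this number is at most

$$CL^2\Gamma=CR^2B^2L^5/v^2.$$

Choose $v=c\min\{\gamma,(\gamma/B)^{1/k}\}$, with $c$ small enough that (7) is at most $\gamma$. Then $L\le C\log(4hmB/\gamma)$, which proves the covering bound.

For $\gamma\le1$, that bound is at most $CR^2B^{2+2/k}\gamma^{-2}\log^5(4hmB/\gamma)$. Composition with an admissible loss does not increase covering numbers. By symmetrization and Dudley's inequality, the expected uniform deviation of empirical risk from risk is at most

$$\frac C{\sqrt m}\left(1+\int_{1/\sqrt m}^1\sup_S\sqrt{\log\mathcal N(\mathcal F,S,\gamma)}\,d\gamma\right)\le\frac{CRB^{1+1/k}\log^{7/2}(4hmB)}{\sqrt m}.$$

For $m$ of the stated order, this is at most $\epsilon/3$. An $\epsilon/3$-approximate empirical risk minimizer then has expected excess risk at most $\epsilon$. ∎

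### A.4 The lower bound

All asymptotics in this subsection are as $B\to\infty$, uniformly in $R$. Let $q$ be the least power of two exceeding $\exp\sqrt{\log B\log\log B}$. Let $N=q^p$ be the largest power of $q$ that is at most $B^2/(2k+5)$. Set

$$\eta=q^{1+1/k}N^{-1/(2k)},\qquad K=\left\lfloor\frac{\min\{R^2,N\}}{2\eta^2}\right\rfloor.\tag{8}$$

Then $N\ge B^2/(Cq)$, $\eta=B^{-1/k+o(1)}$ and $1\le K\le N^2$. Both $q$ and $(2p)^p$ are $\exp(O(\sqrt{\log B\log\log B}))$.

Index $\mathbb R^N$ by $\mathbb F_q^p$, and identify this additive group with $\mathbb F_2^{\log_2N}$. Let $\chi_a(z)=(-1)^{\langle a,z\rangle}$. Let $H$ be the symmetric orthogonal matrix with columns $\chi_a/\sqrt N$. Orthogonality of characters gives

$$H\mathbf 1=\sqrt N\,e_0,\qquad \big(H(\chi_a\odot Hy)\big)(z)=y(a+z).\tag{9}$$

There are $J=(N-1)/(q-1)\ge N/q$ lines through the origin in $\mathbb F_q^p$. They partition the nonzero points. Let $\mathcal C$ consist of the vectors in $\{\pm1\}^N$ whose product over every affine line equals $1$.

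**Lemma 6.** *There is a set $I\subseteq\mathbb F_q^p$ with $|I|\ge N/(2p)^p$ such that restriction to $I$ is a bijection from $\mathcal C$ to $\{\pm1\}^I$.*

*Proof.* In additive notation, $\mathcal C$ is the kernel over $\mathbb F_2$ of the line–point incidence matrix. This matrix has the same rank over $\mathbb F_q$.

We have $\sum_{s\in\mathbb F_q}s^j=0$ for $0\le j\le q-2$. So the kernel over $\mathbb F_q$ contains all polynomial functions of total degree at most $q-2$. They form a space of dimension

$$\binom{q-2+p}{p}\ge\frac{(q-1)^p}{p!}\ge\frac N{(2p)^p}.$$

Take $I$ to be the pivot coordinates of a basis of the binary kernel. ∎

Given *masks* $s_1,\dots,s_K\in\{\pm1\}^N$ and codewords $c_1,\dots,c_K\in\mathcal C$, let $V$ be the matrix with columns $V_\nu=s_\nu\odot c_\nu$. Call the tuple of codewords *good* if

$$\|V\|\le C(\sqrt N+\sqrt K),\qquad \max_\nu\|HV_\nu\|_\infty^2\le2\log(8NK).\tag{10}$$

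**Lemma 7.** *There are masks and a set $P\subseteq[K]\times I$, with $|P|\ge\lfloor K|I|/2\rfloor$, such that every sign pattern on $P$ has the form $(\nu,a)\mapsto c_\nu(a)$ for a good tuple.*

*Proof.* Fix the codewords and choose the masks uniformly. Then $V$ has independent uniform sign entries. Such a matrix has norm at most $C(\sqrt N+\sqrt K)$ with probability at least $3/4$ (Vershynin, 2018, Theorem 4.4.5). Hoeffding's inequality and a union bound give the second condition in (10) with probability at least $3/4$.

By averaging, some choice of masks makes at least half of the $2^{K|I|}$ tuples good. By Lemma 6, these give distinct sign patterns on $[K]\times I$. The Sauer–Shelah lemma implies that a family of at least $2^{D-1}$ patterns on $D$ points shatters $\lfloor D/2\rfloor$ points. ∎

*Proof of Theorem 2.* Fix the masks and the set $P$ from Lemma 7. For $(\nu,a)\in P$ and each line $\ell$ through the origin, define

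$$\pi_{\nu,a}(\ell)=\prod_{z\in\ell\setminus\{0\}}s_\nu(a+z).$$

The inputs are

$$x_{\nu,a}=\big(\sqrt N\,e_\nu,\ \chi_a,\ \pi_{\nu,a},\ \mathbf 1\big)\in\mathbb R^K\times\mathbb R^N\times\mathbb R^J\times\mathbb R^N.$$

They do not depend on the codewords, and $\|x_{\nu,a}\|^2\le4N\le B^2$.

Fix a good tuple. For a given input, let

$$S_\ell=\pi_{\nu,a}(\ell)+\sum_{z\in\ell\setminus\{0\}}V_\nu(a+z).$$

This is a sum of $q$ signs. Their product is $c_\nu(a)$, by the parity check on $a+\ell$. Hence

$$c_\nu(a)=(-1)^{(q-S_\ell)/2}\quad\text{for every }\ell.\tag{11}$$

We construct a network that evaluates (11). For now, we allow bias vectors of norm $O(\sqrt N)$.

**First layer.** By A2, $\rho$ is not affine. Choose $b_1,b_2$ such that

$$\kappa_1=\rho'(b_1+b_2)-\rho'(b_1-b_2)\ne0.$$

Use two groups of $N$ neurons, with outputs

$$g^\pm=\rho\big(b_1\mathbf 1\pm(b_2\chi_a+\eta HV_\nu)\big).$$

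Their weights on the first input block are $\pm\eta HV/\sqrt N$. These are the only weights in the network that depend on the codewords, and the reference network sets them to zero. Their combined Frobenius norm is $\eta\sqrt{2K}\le R$. Their spectral norm is at most $C\eta(1+\sqrt{K/N})\le C$, by (8) and (10).

Since $\rho'$ is Lipschitz, expanding in the two cases $\chi_a(z)=\pm1$ gives

$$g^++g^-=\big(\rho(b_1+b_2)+\rho(b_1-b_2)\big)\mathbf 1+\kappa_1\eta\,\chi_a\odot HV_\nu+\xi,$$

where $\|\xi\|_\infty\le C\eta^2\log N$ by (10). For $z\ne0$, equation (9) yields

$$\frac{\big(H(g^++g^-)\big)(z)}{\kappa_1\eta}=V_\nu(a+z)+\xi'(z),\qquad \|\xi'\|\le C\eta\sqrt N\log N.\tag{12}$$

Add $J$ neurons that send the two possible values of each $\pi_{\nu,a}(\ell)$ to two distinct values of $\rho$. A fixed affine map of each such neuron recovers $\pi_{\nu,a}(\ell)$ exactly.

Sum (12) over the nonzero points of $\ell$, and add $\pi_{\nu,a}(\ell)$. This defines an affine function $\hat S_\ell$ of the first layer's output. By the Cauchy–Schwarz inequality,

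$$\sum_\ell|\hat S_\ell-S_\ell|\le C\eta N\log N.\tag{13}$$

The lines are disjoint away from zero, so the linear part of the map to $(\hat S_\ell)_\ell$ has norm at most $C\sqrt q/\eta$.

**Second layer.** Put $\theta=\eta/q$ and $\delta=\theta/k$. With $b,\kappa$ as in A2, define

$$\psi(z)=\frac1{\kappa\delta^k}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}\rho\big(b+\theta z+(1-i)\delta\big).$$

We use the elementary fact that if $g^{(j-1)}$ is Lipschitz, then the $j$-th finite difference of $g$ with step $\delta$ is $O(\delta^j)$.

Apply this first to $\rho'$, with $j=k-1$. Its differences of order $k+1$ are then also $O(\delta^{k-1})$. Thus $|\psi'|\le C\theta/\delta\le C$ on all of $\mathbb R$.

Next let $z$ be an even integer with $|z|\le2q$. All arguments of $\rho$ in $\psi(z)$ are within $3\eta$ of $b$, so the decomposition in A2 applies. Its smooth part contributes $O(\delta)$ to $\psi(z)$. The truncated power contributes as follows.

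- If $z=0$, only the term $i=0$ is nonzero, and the contribution is $1$.
- If $z\ne0$, all numbers $\theta z+(1-i)\delta$ have the same sign. The truncated power agrees there with a polynomial of degree at most $k$, so the contribution is $0$.

Therefore

$$\Psi(z)=\sum_{s\in\{-q,-q+2,\dots,q\}}(-1)^{(q-s)/2}\,\psi(z-s)$$

is $Cq$-Lipschitz. By (11), it satisfies $\Psi(S_\ell)=c_\nu(a)+O(\eta)$.

The second layer consists of the neurons $\rho(b+\theta(\hat S_\ell-s)+(1-i)\delta)$, one for each triple $(\ell,s,i)$. Their number is $J(q+1)(k+2)\le2(k+2)N$. Each $\hat S_\ell$ is used $O(q)$ times, so the weight matrix has norm at most

$$C\theta\sqrt q\cdot\sqrt q/\eta\le C.$$

Each bias is $O(1)$.

**Output.** Set $F=(2/J)\sum_\ell\Psi(\hat S_\ell)$. This is a linear function of the second layer. By (8), its weight vector has norm at most

$$C\delta^{-k}\sqrt{q/J}\le C(q/\eta)^k\,q/\sqrt N\le C.$$

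By (13) and $J\ge N/q$,

$$|F(x_{\nu,a})-2c_\nu(a)|\le C\eta q^2\log N=o(1).\tag{14}$$

**Depth and biases.** Choose $b_3$ with $\rho'(b_3)\ne0$. To increase the depth by one, use $N$ identical neurons $\rho(b_3+F/\sqrt N)$, and output

$$\frac{\sqrt N}{\rho'(b_3)}\Big(\rho\big(b_3+F/\sqrt N\big)-\rho(b_3)\Big)=F+O(F^2/\sqrt N).$$

Spreading the output weight equally over these neurons keeps all spectral norms bounded. Repeating this $t-3$ times preserves (14).

Every bias vector has norm $O(\sqrt N)$ and is independent of the codewords. To remove the biases, add $N$ neurons with a fixed nonzero value to each hidden layer. Feed them, by a multiple of the identity, from the constant block of the previous layer or of the input. A block with value $c_0\mathbf 1$ supplies a bias $\beta$ through the matrix $\beta\mathbf 1^\top/(c_0N)$, whose norm is $O(1)$.

The resulting network has width at most $(2k+5)N\le h$. Its matrices and those of the reference have spectral norm at most a constant $r_0$. By Lemma 7 and (14), the class realizes every sign pattern on the inputs with margin at least $1$, once $B$ is large. The number of inputs is

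$$|P|\ge\frac{\min\{R^2,N\}\,N^{1+1/k}}{Cq^{2+2/k}(2p)^p}\ge\frac{R^2B^{2+2/k}}{E(B)}.$$

**From shattering to learning.** We finish with Assouad's argument. Enumerate the inputs as $x_1,\dots,x_D$, and use the admissible loss

$$\operatorname{loss}(z,y)=\min\{1,\ (1-yz)_+/2\}.$$

It satisfies $\operatorname{loss}(z,1)+\operatorname{loss}(z,-1)=1$. Put $\alpha=3\epsilon\le1/4$. For $\omega\in\{\pm1\}^D$, draw $x_i$ uniformly and give it label $\omega_i$ with probability $1/2+\alpha$, and label $-\omega_i$ otherwise. The class contains a Bayes predictor, so the excess risk of any $\hat f$ is

$$\frac{2\alpha}{D}\sum_i\operatorname{loss}(\hat f(x_i),\omega_i).$$

If two choices of $\omega$ differ in one coordinate, the laws of $m$ examples have Kullback–Leibler divergence at most $16m\alpha^2/D$. When $m\le D/(288\epsilon^2)$, Pinsker's inequality bounds their total variation distance by $1/2$.

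Pairing such choices shows that, for uniform $\omega$, each summand has expectation at least $1/4$. Every learner therefore has expected excess risk at least $\alpha/2>\epsilon$ for some $\omega$. ∎

*Proof of Corollary 1.* The upper bound is Theorem 1 with $B=\sqrt d$.

For the lower bound, replace $K$ by $\min\{K,N\}$ in the construction. Since $R^2\le d^{1-1/k}$, the original value is at most $R^2N^{1/k}\le d\le CqN$. The replacement therefore loses only a factor $Cq$.

Pad the first input block to length $N$ and multiply it by $H$. Multiply the corresponding weights on the right by $H$. This changes no norms or outputs, and it turns $\sqrt N e_\nu$ into a sign vector. Each input is now a sign vector of length at most $4N\le d$. Padding with zeros places it in $[-1,1]^d$. ∎
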